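\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{titlesec}
\titlelabel{\thetitle. }
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Almost every gradient trajectory of a $C^2$ Polyak-Łojasiewicz function can end in a null set of minimizers}
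\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizers of a nonconstant $C^2$ Polyak-Łojasiewicz (PŁ) function on $\R^n$ form a manifold, and Ben Nejma proved that each of them is the limit of a nonconstant gradient trajectory. We show that this statement has no counterpart in measure, and we find the exact regularity at which one appears. For every concave modulus of continuity $\omega$ with $\int_0^1\omega(r)^2\log(1/r)\,\frac{dr}{r}=\infty$, we construct a PŁ function whose Hessian has modulus $\omega$ and for which gradient flow, as well as gradient descent with any step size in $(0,\frac12]$, converges from almost every starting point into a fixed null subset of the manifold of minimizers. Almost surely, the limit point alone determines the step size. If the integral converges, no such example exists. This threshold lies strictly between the Dini and square-Dini conditions. Finally, concentration of the flow on a null set is Baire generic among $C^2$ PŁ functions with a given constant and a given smooth manifold of minimizers of positive dimension and codimension.
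\end{abstract}

\section{Introduction}

A function $f\in C^2(\R^n)$ that is bounded below is called PŁ if, for some $C>0$,
\[
\|\nabla f\|^2\geq C\,(f-\inf f).
\]
Write $K=\argmin(f)$ and let $\varphi(t,z)$ be the flow of $-\nabla f$. It has been known since Polyak \cite{Pol} that every trajectory converges exponentially fast to a point $\varphi_\infty(z)\in K$. If $\nabla f$ is $L$-Lipschitz and $0<\eta<1/L$, the same is true of gradient descent $z\mapsto z-\eta\nabla f(z)$, whose limit we denote by $\varphi^\eta_\infty(z)$. We call these step sizes \emph{admissible}. We treat the flow as the step size $\eta=0$, which is always admissible, and set $\varphi_\infty^0=\varphi_\infty$.

Two continuous derivatives are enough to make the topology of this picture rigid. The set $K$ is a $C^1$ submanifold \cite{RB}, whose dimension we denote by $d$. Ben Nejma \cite{BN} uses the continuous retraction $\varphi_\infty$ to show that $K$ is a point as soon as it is bounded, a result also obtained by Criscitiello, Rebjock and Boumal (see \cite[Corollary 1.4]{BCR}). For general $K$ with $d<n$, he proves that no minimizer is missed by the flow \cite[Theorem 5.1]{BN}:
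\begin{equation}\label{eq:onto}
\varphi_\infty(\R^n\setminus K)=K.
\end{equation}

For a randomly initialized method, the useful form of \eqref{eq:onto} would be a statement about measure. Let $|\cdot|$ denote Lebesgue measure and $\Hd$ the $d$-dimensional Hausdorff measure. One would like to know that
\begin{equation}\label{eq:equiv}
\big|(\varphi_\infty^\eta)^{-1}(A)\big|>0\iff \Hd(A)>0\qquad\text{for every Borel set }A\subseteq K.
\end{equation}
This says that a set of minimizers of positive volume is reached with positive probability, and that a property of almost all minimizers holds almost surely for the one that is found. For $f\in C^\infty$ and $\eta=0$ it is true, since Boumal, Criscitiello and Rebjock \cite{BCR}, building on Falconer \cite{Fal}, show that $\varphi_\infty$ is then a smooth submersion onto $K$. We prove that both implications in \eqref{eq:equiv} can fail for $C^2$ functions, and we determine how much continuity of the Hessian restores them.

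\section{Main results}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Concavity gives $\omega(tr)\leq t\,\omega(r)$ for $t\geq1$, which we use freely. We set
\[
[u]_\omega=\sup_{z\neq z'}\frac{\|u(z)-u(z')\|}{\omega(\|z-z'\|)},
\qquad
I(\omega)=\int_0^1\omega(r)^2\,\log\frac1r\;\frac{dr}{r},
\]
and write $f\in C^{2,\omega}_{loc}(\R^n)$ if $f$ is $C^2$ and $[\nabla^2f]_\omega$ is finite on each ball. Our main result is the following example.

\begin{theorem}\label{thm:example}
Let $\omega$ be a modulus with $I(\omega)=\infty$, let $1\leq d<n$ and $0<\eps\leq\frac12$. Put $K=\R^d\times\{0\}\subset\R^n$ and $q=\frac12\dist(\cdot,K)^2$. There is a function $f\in C^2(\R^n)\cap C^\infty(\R^n\setminus K)$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\argmin(f)=K$, $\min f=0$, and on all of $\R^n$
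\[
\|\nabla f\|^2\geq2(1-\eps)f,\qquad \|\nabla^2f-\nabla^2q\|\leq\eps,\qquad[\nabla^2f]_\omega\leq\eps .
\]
\item[(ii)] There are pairwise disjoint Borel sets $E_\eta\subset K$, $\eta\in[0,\frac12]$, whose union is $\Hd$-null, such that for every $\eta\in[0,\frac12]$,
\[
\varphi_\infty^\eta(z)\in E_\eta\quad\text{for almost every }z\in\R^n.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Although \eqref{eq:onto} holds for this function, the basins of almost all minimizers, taken together, have measure zero. Moreover, if the starting point is drawn from any law with a density, the limit laws for different step sizes are mutually singular. The step size is recovered from a single limit point, without knowledge of the starting point, by the explicit formula \eqref{eq:decode}. All this happens with a condition number as close to $1$ as we wish.
\end{remark}

The assumption on $\omega$ cannot be weakened, and ``null'' cannot be replaced by ``of lower dimension''.

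\begin{theorem}\label{thm:sharp}
Let $f\in C^2(\R^n)$ be PŁ, let $K=\argmin(f)$ have dimension $1\leq d<n$, and let $\eta$ be admissible.
\begin{enumerate}
\item[(a)] If $f\in C^{2,\omega}_{loc}(\R^n)$ for a modulus with $I(\omega)<\infty$, then \eqref{eq:equiv} holds.
\item[(b)] With no further assumption, $|(\varphi_\infty^\eta)^{-1}(A)|=0$ for every Borel set $A\subseteq K$ of Hausdorff dimension less than $d$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $I(\omega)=\int_0^\infty s\,\omega(e^{-s})^2ds$. Fix $c>0$ and $R>1$. Cutting this integral at the points $cR^j$ and using monotonicity, we get
\begin{equation}\label{eq:condense}
I(\omega)<\infty\iff\sum_{j\geq1}\Big(R^j\,\omega\big(e^{-cR^j}\big)\Big)^2<\infty .
\end{equation}
The Dini condition $\int_0^1\omega(r)\frac{dr}r<\infty$ is the convergence of the same series without the squares. So it implies $I(\omega)<\infty$, which in turn implies the square-Dini condition $\int_0^1\omega(r)^2\frac{dr}r<\infty$. Neither implication can be reversed. A modulus given near $0$ by
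\[
\omega(r)=\frac{1}{\log(1/r)\,\big(\log\log(1/r)\big)^{\gamma}},\qquad\gamma\geq0,
\]
is always square-Dini, and is Dini exactly when $\gamma>1$. It guarantees \eqref{eq:equiv} exactly when $\gamma>\frac12$.
\end{remark}

\begin{remark}
Informally, the logarithm in $I(\omega)$ is a time. A ripple of wavelength $r$ along $K$ may change the Hessian by $\omega(r)$, and it may act on a trajectory for a fixed fraction of the time $\log(1/r)$ needed to come within distance $r$ of $K$. It then distorts volume by about $\omega(r)\log(1/r)$. Ripples acting one after another behave like independent random variables, so what matters is the sum of the squares of these distortions.
\end{remark}

In the class $C^2$, with no prescribed modulus, the failure of \eqref{eq:equiv} is typical. For a nonempty closed set $K\subset\R^n$, let
\[
\PK=\big\{f\in C^2(\R^n)\;:\;f\geq0,\ f^{-1}(0)=K,\ \|\nabla f\|^2\geq f\big\},
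\]
with the topology of $C^2$ convergence on compact sets. The minimum value $0$ and the constant $1$ are only normalizations.

\begin{theorem}\label{thm:generic}
Let $K\subset\R^n$ be a $C^\infty$ submanifold of dimension $1\leq d<n$ with $\PK\neq\emptyset$. Then $\PK$ is completely metrizable, and for every $f$ in a dense $G_\delta$ subset of $\PK$ there is a Borel set $E\subset K$ with $\Hd(E)=0$ and $\varphi_\infty(z)\in E$ for almost every $z\in\R^n$.
\end{theorem}

\begin{remark}
Up to diffeomorphism, every contractible smooth manifold of dimension $1\leq d<n$ occurs as such a set $K$, by \cite[Corollary 1.6]{BCR}.
\end{remark}

\medskip
Apart from \cite{BN,BCR}, the closest earlier work that we know comes from hyperbolic dynamics. Robinson and Young \cite{RY} built a $C^1$ Anosov diffeomorphism with an invariant foliation that is not absolutely continuous. In that subject the usual substitute for a Hölder derivative is the Dini condition (see for instance \cite{DGT}), which was recently shown to be sharp in other problems \cite{JZ,TL}. We are not aware of an earlier example for gradient dynamics near a manifold of minimizers, nor of the threshold $I(\omega)<\infty$ in this context.

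Several of our tools are borrowed. Testing a measure against lacunary cosines is the classical way to prove that Riesz products are singular \cite[Chapter V]{Zyg}, \cite{Pey}. Reading a parameter off a typical point through a law of large numbers is the mechanism of Katok's example, described by Milnor \cite{Mil}. Square summability as a criterion for absolute continuity goes back to Kakutani \cite{Kak} and, for homeomorphisms of the line, to Carleson \cite{Car}. We also use the graph transform \cite{HPS}. The Baire argument follows a standard scheme, used for invariant measures of $C^1$ maps by Avila and Bochi \cite{AB}.

\section{Outline of the proof of Theorem \ref{thm:example}}\label{sec:outline}

Write $z=(x,y)\in\R^d\times\R^{n-d}$, so that $q=\frac12\|y\|^2$, and let
\[
s_j=20^j,\qquad N_j=e^{4s_j}.
\]
By \eqref{eq:condense}, the numbers $c_j=\min\{1,s_j\,\omega(1/N_j)\}$ satisfy $\sum c_j^2=\infty$. For a small $\delta\in(0,1)$, to be fixed later, put $b_j=\delta c_j(1+c_1^2+\dots+c_j^2)^{-1/2}$. Then
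\begin{equation}\label{eq:b}
0<b_j\leq\delta\min\{1,s_j\,\omega(1/N_j)\},\qquad b_j\to0,\qquad B_J:=\sum_{j=1}^Jb_j^2\to\infty,
\end{equation}
the last assertion being the Abel--Dini theorem on divergent series. Fix a smooth $\chi:\R\to[0,1]$ supported in $[1,2]$ with $\int\chi=\frac12$, and let $\chi_j(y)=\chi(-s_j^{-1}\log\|y\|)$, with $\chi_j(0)=0$. Our function is
\begin{equation}\label{eq:f}
f=q+\sum_{j\geq1}h_j,\qquad h_j(x,y)=-\frac{b_j}{s_jN_j^2}\,\chi_j(y)\cos(N_jx_1).
\end{equation}
The term $h_j$ is supported in the \emph{$j$-th shell} $\{e^{-2s_j}\leq\|y\|\leq e^{-s_j}\}$, and the shells are pairwise disjoint. We need three lemmas.

\begin{lemma}\label{lem:reg}
If $\delta$ is small enough, then $f\in C^2(\R^n)\cap C^\infty(\R^n\setminus K)$ and $f$ satisfies (i). Moreover $\nabla_yf(z)=(1+\rho(z))\,y$ for a scalar function $\rho$ with $|\rho(z)|\leq\frac12\min\{1,\|y\|^2\}$.
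\end{lemma}

Fix such a $\delta$. Then $\|\nabla^2f\|\leq\frac32$, so every $\eta\in[0,\frac12]$ is admissible. Fix one such $\eta$. To treat all cases at once, set $t^-=\eta\lfloor t/\eta\rfloor$ if $\eta>0$ and $t^-=t$ if $\eta=0$, and let $z(t)=(x(t),y(t))$ solve
\begin{equation}\label{eq:traj}
z(t)=z-\int_0^t\nabla f\big(z(u^-)\big)\,du .
\end{equation}
This is the gradient flow if $\eta=0$, and the polygon through the iterates of gradient descent otherwise. Define
\[
\lambda=\lambda(\eta)=-\frac{\log(1-\eta)}{\eta},\qquad\lambda(0)=1 .
\]
The function $\lambda$ is strictly increasing on $[0,\frac12]$, with values in $[1,\frac32]$. Let $t_j=(3s_{j-1})^-$, and consider the following functions of the starting point $z$:
\[
\theta_j=N_j\,x_1(t_j),\qquad \xi=\lim_{t\to\infty}x_1(t).
\]
Thus $\xi$ is the first coordinate of $\varphi_\infty^\eta(z)$, and $\theta_j$ will be the phase with which the trajectory enters the $j$-th shell.

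Finally fix a nonnegative $\psi\in C_c^\infty(\R^n\setminus K)$. In the next two lemmas, the index $j_0$ and the implied constants may depend on $f$, $\eta$ and $\psi$, but not on $i$, $j$ or $z$.

\begin{lemma}\label{lem:phase}
For $j\geq j_0$ and $z\in\supp\psi$,
\[
N_j\,\xi=\theta_j-\frac{b_j}{2\lambda}\sin\theta_j+O\big(b_j^2+s_j^{-1}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:orth}
For $j>i\geq j_0$ and $m\in\{1,2\}$,
\[
\int_{\R^n}\cos(m\theta_i)\cos(m\theta_j)\,\psi\,dz=O(e^{-s_j}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:example}, assuming the lemmas]
Only (ii) remains. Choose increasing indices $J_l$ with $B_{J_l}\geq l^2$. For $w\in\R$ define
\[
Z(w)=\lim_{l\to\infty}\frac1{B_{J_l}}\sum_{j\leq J_l}b_j\cos(N_jw)
\]
on the Borel set where the limit exists. This function does not depend on $\eta$.

We use the following law of large numbers. Let $\mu$ be a finite measure, and let $u_j$ be functions with $|u_j|\leq1$ and $\int u_iu_j\,d\mu=O(e^{-s_j})$ for $j>i\geq j_0$. If $0\leq a_j\leq b_j$, then
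\begin{equation}\label{eq:lln}
\frac1{B_{J_l}}\sum_{j\leq J_l}a_ju_j\longrightarrow0\qquad\mu\text{-almost everywhere}.
\end{equation}
Indeed, the terms with $j<j_0$ can be discarded. Since $\sum_j je^{-s_j}<\infty$, the square of what remains has integral $O(1/B_{J_l})=O(l^{-2})$, which is summable in $l$.

On a bounded interval, $\int\cos(N_iw)\cos(N_jw)\,dw=O(1/N_j)$ for $i<j$. Hence \eqref{eq:lln} gives $Z(w)=0$ for almost every $w\in\R$.

On the other hand, Lemma \ref{lem:phase} and a Taylor expansion of the cosine give, on $\supp\psi$,
\[
b_j\cos(N_j\xi)=\frac{b_j^2}{4\lambda}+b_j\cos\theta_j-\frac{b_j^2}{4\lambda}\cos(2\theta_j)+O\big(b_j^3+s_j^{-1}\big).
\]
Sum over $j\leq J_l$ and divide by $B_{J_l}$. The contribution of the error terms tends to $0$ by \eqref{eq:b}. That of the two oscillating terms tends to $0$ almost everywhere on $\{\psi>0\}$, by Lemma \ref{lem:orth} and \eqref{eq:lln}. Countably many sets $\{\psi>0\}$ cover $\R^n\setminus K$, so
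\begin{equation}\label{eq:decode}
Z(\xi)=\frac1{4\lambda(\eta)}\qquad\text{for almost every }z\in\R^n .
\end{equation}
We take $E_\eta=\{(x,0):Z(x_1)=1/(4\lambda(\eta))\}$. These sets are disjoint because $\lambda$ is injective. Their union is $\Hd$-null because $Z=0$ almost everywhere.
\end{proof}

\begin{remark}
For this $f$, the retraction $\varphi_\infty$ is not locally Lipschitz, let alone a submersion. Indeed, by Fubini's theorem \eqref{eq:decode} holds almost everywhere on some line parallel to the $x_1$-axis. On that line $\xi$ is continuous and $\xi-x_1$ is bounded (see Fact \ref{fact:length} below), so $\xi$ is onto $\R$. A locally Lipschitz function cannot be onto $\R$ while mapping almost every point into a null set.
\end{remark}

\section{Proof of the lemmas}

\subsection{Proof of Lemma \ref{lem:reg}}

Here $C$ denotes constants depending only on $n$ and $\chi$. On the $j$-th shell we have $N_j^{-1/2}\leq\|y\|\leq1$, so $\|D^l\chi_j\|\leq C\|y\|^{-l}\leq CN_j^{l/2}$ for $l\leq3$. Therefore
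\begin{equation}\label{eq:Dh}
\|D^lh_j\|\leq C\,\frac{b_j}{s_j}\,N_j^{\,l-2},\qquad 0\leq l\leq3 .
\end{equation}
The series \eqref{eq:f} thus converges uniformly with its first two derivatives, and $\|\nabla^2f-\nabla^2q\|\leq C\delta$. The sum is locally finite outside $K$, so $f$ is smooth there. If $\|z-z'\|=r$, then \eqref{eq:Dh}, \eqref{eq:b} and concavity give
\[
\|\nabla^2h_j(z)-\nabla^2h_j(z')\|\leq C\delta\,\omega(1/N_j)\min\{1,N_jr\}\leq C\delta\,\omega(r).
\]
At most two shells meet $\{z,z'\}$, so $[\nabla^2f]_\omega\leq 2C\delta$.

Since $\chi_j$ is radial, $\nabla_yf=(1+\rho)y$ with $\rho=0$ outside the shells. On the $j$-th shell,
\[
|\rho|\leq C\delta N_j^{-2}\|y\|^{-2}\leq C\delta\|y\|^2,\qquad |h_j|\leq\delta N_j^{-2}\leq\delta\|y\|^2 .
\]
Hence $(\frac12-\delta)\|y\|^2\leq f\leq(\frac12+\delta)\|y\|^2$ and $\|\nabla f\|\geq(1-C\delta)\|y\|$ everywhere. All the claims follow for small $\delta$.\qed

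\subsection{Proof of Lemma \ref{lem:phase}}

If $\eta=0$, then $\frac{d}{dt}\log\|y\|=-1-\rho$. If $\eta>0$, each step multiplies $y$ by $1-\eta-\eta\rho\in[\frac14,1-\frac\eta2]$, whose logarithm is $-\lambda\eta+O(\eta|\rho|)$. In both cases $\|y(t^-)\|=O(e^{-t/2})$, so that $\int_0^\infty|\rho(z(t^-))|\,dt=O(1)$. It follows that, uniformly for $z\in\supp\psi$ and $t\geq0$,
\begin{equation}\label{eq:radial}
-\log\|y(t^-)\|=\lambda t+O(1).
\end{equation}
Recall that $t_j=3s_{j-1}+O(1)$ and $1\leq\lambda\leq\frac32$. We may therefore choose $j_0$ so that for all $j\geq j_0$:
\begin{enumerate}
\item[(S1)] for $t\leq t_j$, the point $z(t^-)$ lies in no shell of index $\geq j$;
\item[(S2)] for $t_j\leq t\leq t_{j+1}$, the point $z(t^-)$ lies in no shell other than the $j$-th.
\end{enumerate}

By (S2), the function $\theta(t)=N_jx_1(t)$ satisfies
\begin{equation}\label{eq:theta}
\theta(t)=\theta_j-\frac{b_j}{s_j}\int_{t_j}^t\chi_j\big(y(u^-)\big)\sin\theta(u^-)\,du,\qquad t_j\leq t\leq t_{j+1}.
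\end{equation}
As $t_{j+1}\leq3s_j$, this gives $|\theta(t)-\theta_j|\leq3b_j$ on that interval. By \eqref{eq:radial} we also have $\chi_j(y(u^-))=\chi(\lambda u/s_j)+O(1/s_j)$. The function $u\mapsto\chi(\lambda u/s_j)$ is supported in $[t_j,t_{j+1}]$, so
\[
\int_{t_j}^{t_{j+1}}\chi_j\big(y(u^-)\big)\,du=\frac{s_j}{2\lambda}+O(1).
\]
Replacing $\sin\theta(u^-)$ by $\sin\theta_j+O(b_j)$ in \eqref{eq:theta}, we obtain
\[
N_jx_1(t_{j+1})=\theta_j-\frac{b_j}{2\lambda}\sin\theta_j+O\big(b_j^2+s_j^{-1}\big).
\]
After time $t_{j+1}$, the coordinate $x_1$ moves by at most $\sum_{i>j}3b_i/N_i=O(1/N_{j+1})$. Since $N_j/N_{j+1}=O(1/s_j)$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:orth}}

Trajectories that start outside $K$ never meet $K$, so $z(t)$ depends smoothly on $z\in\R^n\setminus K$. Let $P(t)$ be its Jacobian matrix. Since $\|\nabla^2f\|\leq\frac32$, and $(1-\frac32\eta)^{-1}\leq e^{3\eta}$ for $0\le\eta\leq\frac12$, we have
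\[
\|P(t)\|\leq e^{3t/2},\qquad\|P(t_j)^{-1}\|\leq e^{3t_j}.
\]
Let $z\in\supp\psi$. By (S1) and \eqref{eq:Dh}, $\|D^3f(z(u^-))\|=O(N_{j-1})$ for $u\leq t_j$. Differentiating \eqref{eq:traj} twice in $z$ gives
\[
\|D_zP(t)\|\leq\frac32\int_0^t\|D_zP(u^-)\|\,du+O\big(N_{j-1}e^{3t}\big),\qquad t\leq t_j,
\]
and Grönwall's lemma yields $\|D_zP(t_j)\|=O(N_{j-1}e^{9t_j/2})$. Now $t_j\leq3s_{j-1}$, $N_{j-1}=e^{4s_{j-1}}$ and $s_j=20s_{j-1}$. Hence the three quantities
\[
\|P(t_j)^{-1}\|,\qquad\|D_zP(t_j)\|,\qquad\|\nabla\theta_i\|\leq N_{j-1}\|P(t_i)\|
\]
are all $O(e^{s_j})$.

Consider the vector field $V=P(t_j)^{-1}e_1$, where $e_1$ is the first basis vector. It satisfies $\langle V,\nabla\theta_j\rangle=N_j$, $\|V\|=O(e^{s_j})$ and $\dv V=O(e^{3s_j})$. Integrating by parts,
\begin{align*}
\int\cos(m\theta_i)\cos(m\theta_j)\,\psi\,dz
&=-\frac1{mN_j}\int\sin(m\theta_j)\,\dv\big(\psi\cos(m\theta_i)V\big)\,dz\\
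&=O\big(e^{3s_j}/N_j\big)=O(e^{-s_j}).
\end{align*}
This proves the lemma.\qed

\section{Optimality of the modulus}

In this section we prove Theorem \ref{thm:sharp}. We use the Morse--Bott property of PŁ functions.

\begin{fact}[{\cite[Theorem 2.16 and Corollary 2.17]{RB}}]\label{fact:MB}
If $f\in C^2(\R^n)$ is PŁ, then $K=\argmin(f)$ is a $C^1$ submanifold and $\ker\nabla^2f(p)=T_pK$ for every $p\in K$.
\end{fact}

The proof reduces to a statement on infinite compositions of diffeomorphisms of $\R^d$.

\begin{lemma}\label{lem:key}
Let $\omega$ be a modulus and $M,c>0$. For $k\geq0$, let $v_k\in C^1(\R^d,\R^d)$ vanish outside a fixed closed cube $Q$ and satisfy
\[
\|v_k\|_\infty\leq Me^{-4ck},\qquad\|Dv_k\|_\infty\leq\tfrac12,\qquad[Dv_k]_\omega\leq M .
\]
Put $T_k=\id+v_k$ and $X_k=T_{k-1}\circ\dots\circ T_0$, and let $X$ be the uniform limit of the $X_k$. Let $A\subseteq\R^d$ be a Borel set.
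\begin{enumerate}
\item[(a)] If $I(\omega)<\infty$, then $|X^{-1}(A)|=0$ if and only if $|A|=0$.
\item[(b)] In all cases, the Hausdorff dimension of $X^{-1}(A)$ is at most that of $A$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $F=\varphi(1,\cdot)$ if $\eta=0$, and $F=\id-\eta\nabla f$ otherwise. Then $F$ is a $C^1$ local diffeomorphism that fixes $K$ pointwise, and $\varphi_\infty^\eta=\lim_kF^k$. Fix $p\in K$. In case (b), let $\omega$ be any modulus for $\nabla^2f$ on a closed ball around $p$; one exists by uniform continuity. In both cases $[DF]_\omega$ is finite near $p$. For the flow, this follows from Grönwall's lemma applied to the variational equation.

\medskip\noindent\emph{Step 1: a local model.}
Take orthonormal coordinates $(x,y)\in T_pK\times(T_pK)^\perp$ centered at $p$. The matrix $DF(p)$ is $e^{-\nabla^2f(p)}$ or $I-\eta\nabla^2f(p)$. By Fact \ref{fact:MB} it equals $\mathrm{diag}(I,\Lambda)$ with $\|\Lambda\|<1$. Near $p$, the set $K$ is the graph of a $C^1$ map $\gamma$ with $\gamma(0)=0$ and $D\gamma(0)=0$. Differentiating $\nabla_yf(x,\gamma(x))=0$ gives $D\gamma=-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$, so $[D\gamma]_\omega$ is finite near $0$.

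We pass to the chart $(x,y)\mapsto(x,y-\gamma(x))$, which preserves null sets and Hausdorff dimension. In this chart $K=\{y=0\}$, the matrix $DF(0)$ is unchanged, and $[DF]_\omega$ is still finite near $0$. Choose $\sigma\in(0,\frac14)$ with
\begin{equation}\label{eq:sigma}
\|\Lambda\|+2\sigma<(1-2\sigma)^3 .
\end{equation}
The map $F(z)-DF(0)z$ vanishes on $\{y=0\}$, and its derivative vanishes at $0$. Multiply it by $\zeta(z/r)$, where $\zeta$ is a smooth bump function equal to $1$ near $0$ and $r$ is small. This produces a globally defined map
\[
\tilde F(x,y)=\big(x+a(x,y),\ \Lambda y+b(x,y)\big)
\]
that equals $F$ near $0$. Here $a$ and $b$ are compactly supported, vanish on $\{y=0\}$, and satisfy $\|Da\|,\|Db\|\leq\sigma$ and $[Da]_\omega,[Db]_\omega<\infty$. Along an orbit of $\tilde F$,
\begin{equation}\label{eq:contract}
\|y_{k+1}\|\leq(\|\Lambda\|+\sigma)\|y_k\|,\qquad\|x_{k+1}-x_k\|\leq\sigma\|y_k\| .
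\end{equation}
So orbits that start in a small product $U=U_1\times U_2$ of open balls centered at $0$ stay in the region where $\tilde F=F$.

\medskip\noindent\emph{Step 2: horizontal slices.}
Fix $y_0\in U_2$. Starting from the constant map $g_0=y_0$, define
\[
\Gamma_k(x)=(x,g_k(x)),\qquad T_k=\id+a\circ\Gamma_k,\qquad W_k=\Lambda g_k+b\circ\Gamma_k,\qquad g_{k+1}=W_k\circ T_k^{-1}.
\]
If $\|Dg_k\|\leq1$, then $\|DT_k-I\|\leq2\sigma$, so $T_k$ is a diffeomorphism of $\R^d$. Also $\|DW_k\|\leq\|\Lambda\|+2\sigma$, so $\|Dg_{k+1}\|\leq1$ by \eqref{eq:sigma}. The recursion is therefore well defined, and $\tilde F\circ\Gamma_k=\Gamma_{k+1}\circ T_k$.

Let $m_k=[Dg_k]_\omega$. With constants $C$ independent of $k$, the chain rule gives
\begin{gather*}
[DT_k]_\omega\leq C+\sigma m_k,\qquad[DW_k]_\omega\leq C+(\|\Lambda\|+\sigma)m_k,\\
[(DT_k)^{-1}]_\omega\leq(1-2\sigma)^{-2}(C+\sigma m_k).
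\end{gather*}
We have $Dg_{k+1}=\big(DW_k\,(DT_k)^{-1}\big)\circ T_k^{-1}$, and composition with $T_k^{-1}$ multiplies $[\cdot]_\omega$ by at most $(1-2\sigma)^{-1}$. Hence
\[
m_{k+1}\leq C+\frac{\|\Lambda\|+2\sigma}{(1-2\sigma)^3}\,m_k ,
\]
and $(m_k)$ is bounded by \eqref{eq:sigma}. Together with \eqref{eq:contract}, this shows that the maps $v_k=a\circ\Gamma_k$ satisfy the hypotheses of Lemma \ref{lem:key}. Let $X^{y_0}$ be the resulting limit map. Since $\tilde F^k(x,y_0)=\Gamma_k(X_k(x))$, we have
\begin{equation}\label{eq:slice}
\varphi_\infty^\eta(x,y_0)=(X^{y_0}(x),0)\quad\text{for }x\in U_1,\qquad\|X^{y_0}-\id\|_\infty\leq C\|y_0\| .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Let $A\subseteq K$ be a Borel set that is $\Hd$-null in case (a), or of dimension less than $d$ in case (b). By Lemma \ref{lem:key} and \eqref{eq:slice}, every horizontal slice of the Borel set $(\varphi_\infty^\eta)^{-1}(A)\cap U$ is null, so this set is null. Countably many such neighborhoods $U$ cover $K$, and every orbit of $F$ enters one of them. Moreover $\varphi_\infty^\eta=\varphi_\infty^\eta\circ F^k$, and preimages of null sets under the local diffeomorphism $F^k$ are null. Hence $(\varphi_\infty^\eta)^{-1}(A)$ is null.

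Suppose finally that $\Hd(A)>0$ in case (a). Choose $p$ so that each of its neighborhoods meets $A$ in positive measure. Let $A'\subset\R^d$ be the part of $A$, read in the chart, that lies in $\frac12U_1$. For all small $y_0$, the set $(X^{y_0})^{-1}(A')$ is contained in $U_1$ by \eqref{eq:slice}, and it has positive measure by Lemma \ref{lem:key}. Fubini's theorem gives $|(\varphi_\infty^\eta)^{-1}(A)|>0$.\qed

\subsection{Proof of Lemma \ref{lem:key}}

Taylor's formula gives $\|Dv_k\|_\infty\leq2\|v_k\|_\infty/r+M\omega(r)$ for every $r>0$. Taking $r=e^{-2ck}$ and using $r\leq\omega(r)/\omega(1)$, we get
\begin{equation}\label{eq:interp}
\|Dv_k\|_\infty\leq C\,\omega(e^{-2ck}),
\end{equation}
which tends to $0$. Consequently, for $0\leq i\leq k$, the map $X_i\circ X_k^{-1}$ is Lipschitz with constant at most
\[
L_k=\exp\Big(2\sum_{l<k}\|Dv_l\|_\infty\Big)=e^{o(k)}.
\]

If $\|X(x)-X(x')\|\leq e^{-4ck}$, then $\|X_k(x)-X_k(x')\|\leq Ce^{-4ck}$, so $\|x-x'\|\leq CL_ke^{-4ck}$. Thus, for each $\alpha<1$, the preimage under $X$ of a set of diameter $r\leq1$ has diameter at most $C_\alpha r^\alpha$. This proves (b).

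For (a) we group the maps into blocks of doubling length. Let
\[
Y_j=X_{2^j},\qquad S_j=Y_{j+1}\circ Y_j^{-1},\qquad\Delta_j=\det DS_j,\qquad r_j=e^{-c2^j},\qquad\beta_j=2^j\omega(r_j).
\]
By \eqref{eq:condense}, $\sum\beta_j^2<\infty$. The diffeomorphisms $Y_j$ and $S_j$ preserve $Q$. By \eqref{eq:interp} and the bound on $\|v_k\|_\infty$,
\[
\Delta_j=1+O(\beta_j),\qquad\|S_j-\id\|_\infty=\|S_j^{-1}-\id\|_\infty=O(r_j^4).
\]
We claim that
\begin{equation}\label{eq:moments}
\sup_j\int_Q(\det DY_j)^p<\infty\qquad\text{for }p=2\text{ and }p=-1 .
\end{equation}
Call this integral $G_j$ and put $w_j=(\det DY_j)^{p-1}\circ Y_j^{-1}$. A change of variables gives
\[
G_j=\int_Qw_j,\qquad G_{j+1}=\int_Qw_j\,\Delta_j^p .
\]
Let $j$ be large. Divide $Q$ into equal cubes of side comparable to $r_j^2$, and let $Q'$ be one of them.

First, $w_j$ is nearly constant on $Q'$. Indeed,
\[
\log w_j=(p-1)\sum_{k<2^j}(\log\det DT_k)\circ X_k\circ Y_j^{-1}.
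\]
Each map $X_k\circ Y_j^{-1}$ sends $Q'$ to a set of diameter $O(L_{2^j}r_j^2)$, which is at most $r_j$. Since $\log\det$ is Lipschitz on the matrices within distance $\frac12$ of $I$, the oscillation of $\log w_j$ on $Q'$ is $O(\beta_j)$.

Second, $\Delta_j-1$ has nearly zero mean on $Q'$. Indeed, $S_j(Q')$ contains, and is contained in, cubes whose sides differ from that of $Q'$ by $O(r_j^4)$. Hence
\[
\int_{Q'}(\Delta_j-1)=|S_j(Q')|-|Q'|=O(r_j^2)\,|Q'| .
\]

If $\bar w$ is the value of $w_j$ at the center of $Q'$, these two observations give
\[
\int_{Q'}w_j(\Delta_j-1)=\bar w\int_{Q'}(\Delta_j-1)+\int_{Q'}(w_j-\bar w)(\Delta_j-1)=O(r_j^2+\beta_j^2)\int_{Q'}w_j .
\]
Now $\Delta_j^p=1+p(\Delta_j-1)+O(\beta_j^2)$. Summing over the cubes, we find $G_{j+1}\leq\big(1+O(r_j^2+\beta_j^2)\big)G_j$, which proves \eqref{eq:moments}.

By \eqref{eq:moments} and the Cauchy--Schwarz inequality, every Borel set $B\subseteq Q$ satisfies $|Y_j(B)|\leq C|B|^{1/2}$ and $|B|\leq C|Y_j(B)|^{1/2}$. Equivalently,
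\[
C^{-2}|A|^2\leq|Y_j^{-1}(A)|\leq C|A|^{1/2}\qquad\text{for Borel sets }A\subseteq Q .
\]
Let $j\to\infty$. By Fatou's lemma, the upper bound passes to $X$ when $A$ is relatively open in $Q$, and the lower bound passes to $X$ when $A$ is compact. By regularity of Lebesgue measure, both then hold for all Borel sets $A\subseteq Q$. Since $X(Q)\subseteq Q$ and $X=\id$ outside $Q$, this proves (a).\qed

\section{Generic PŁ functions}

It remains to prove Theorem \ref{thm:generic}. We recall two known results.

\begin{fact}[{see \cite[Theorems 4.1 and 4.2]{BN}}]\label{fact:length}
If $f\in\PK$, then $f(\varphi(t,z))\leq e^{-t}f(z)$, and the gradient trajectory starting at $z$ has length at most $2\sqrt{f(z)}$.
\end{fact}

\begin{fact}[{\cite[Proposition 4.3]{BCR}, based on \cite{Fal}}]\label{fact:sub}
If $f\in C^\infty(\R^n)$ is PŁ, then $\varphi_\infty:\R^n\to\argmin(f)$ is a $C^\infty$ submersion.
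\end{fact}

By Fact \ref{fact:length}, every $f\in\PK$ satisfies
\begin{equation}\label{eq:tail}
f\geq\tfrac14\dist(\cdot,K)^2,\qquad\|\varphi_\infty(z)-\varphi(t,z)\|\leq2e^{-t/2}\sqrt{f(z)} .
\end{equation}
The first inequality shows that $\PK$ is closed in the Fréchet space $C^2(\R^n)$, hence completely metrizable.

Call $f\in\PK$ \emph{strict} if it is PŁ with some constant $C>1$. Suppose that $h\in C^2(\R^n)$ vanishes on $K$ together with its gradient, and that $\|\nabla^2h\|_\infty\leq\delta$. Then \eqref{eq:tail} gives $|h|\leq2\delta f$ and $\|\nabla h\|\leq2\delta\sqrt f$. So if $f$ is strict and $\delta$ is small, $f+h$ is again a strict element of $\PK$. We refer to this as \emph{stability}.

\begin{lemma}\label{lem:dense}
Strict $C^\infty$ functions are dense in $\PK$.
\end{lemma}

\begin{proof}
Multiplying $f\in\PK$ by a constant slightly larger than $1$ makes it strict. By stability, it then suffices to approximate $f$, uniformly with two derivatives, by smooth functions that vanish on $K$ together with their gradients. Using a locally finite partition of unity and smooth charts, we need only do this for a compactly supported $C^2$ function $u(x,y)$ with $u=0$ and $\nabla u=0$ on $\{y=0\}$. Pieces supported away from $K$ are simply mollified.

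Mollifying in $x$ preserves the vanishing. So we may assume that $\partial_x^\alpha u$ is $C^2$ for every multi-index $\alpha$. Let $u_r$ be the mollification of $u$ in $y$ at scale $r$, and let $\zeta$ be a bump function equal to $1$ near $0$. The function $\zeta(y)\big(u_r(x,0)+\langle\nabla_yu_r(x,0),y\rangle\big)$ is smooth and tends to $0$ in $C^2$ as $r\to0$. Subtracting it from $u_r$ gives the required approximation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $\nu$ be the standard Gaussian measure on $\R^n$. For $0<\eps\leq\frac12$, let $\mathcal U_\eps$ be the set of $f\in\PK$ for which some relatively open $O\subseteq K$ satisfies
\[
\Hd(O)<\eps,\qquad\nu\big(\varphi_\infty^{-1}(O)\big)>1-2\eps .
\]
If $f$ belongs to $\mathcal U_{2^{-m}}$ for all $m\geq1$, with corresponding sets $O_m$, then $E=\limsup_mO_m$ has the required properties by the Borel--Cantelli lemma. By Baire's theorem, it suffices to show that each $\mathcal U_\eps$ is open and dense.

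For fixed $z$, the point $\varphi_\infty(z)$ depends continuously on $f\in\PK$, by \eqref{eq:tail} and continuous dependence in finite time. By Fatou's lemma, $\nu(\varphi_\infty^{-1}(O))$ is lower semicontinuous in $f$. So $\mathcal U_\eps$ is open.

For density, Lemma \ref{lem:dense} lets us start from a strict smooth $f$, with flow $\varphi$. Take a smooth Morse function $\ell:K\to\R$ and put $u=\ell\circ\varphi_\infty$. By Fact \ref{fact:sub}, $u$ is smooth. It is constant along trajectories, so $\langle\nabla u,\nabla f\rangle=0$. Its critical points are the preimages of those of $\ell$, and they form a null set since $d\geq1$.

Choose a compact set $\Omega\subset\{\nabla u\neq0\}\setminus K$ with $\nu(\Omega)>1-\eps$. The trajectories starting in $\Omega$, together with their limits, form a compact set $W$ on which $\|\nabla u\|^2\geq c>0$. Fix an open ball $B\supset W$, a number $\sigma\in(0,\eps)$ with $\sigma\,\Hd(K\cap B)<\eps$, and a small number $a>0$. Given $T>0$, choose $\zeta\in C_c^\infty(B\setminus K)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $\varphi([0,T]\times\Omega)$, and set
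\[
g=f+h,\qquad h=-aN^{-2}\,\zeta\cos(Nu).
\]
We fix $T$ below and then let $N\to\infty$; implied constants do not depend on $N$ or on the starting point. We have $\|\nabla h\|_\infty=O(1/N)$ and
\[
\|\nabla^2h\|_\infty\leq a\sup_B\|\nabla u\|^2+O(1/N).
\]
So if $a$ is small, independently of $T$, and $N$ is large, then $g\in\PK$ by stability, and $g$ is as close to $f$ as we wish.

The open set $\{f<\min_{\supp\zeta}f\}$ is forward invariant under $\varphi$, and $g=f$ on it. Choose $T'\geq T$ so that it contains $\varphi(T',\Omega)$. Let $z(t)$ be the gradient trajectory of $g$ starting at $z\in\Omega$. As $N\to\infty$, it converges to $\varphi(t,z)$ uniformly on $[0,T']\times\Omega$. For large $N$, its limit point is therefore $z(\infty)=\varphi_\infty(z(T'))\in K\cap B$, and $\ell(z(\infty))=u(z(T'))$.

Because $\langle\nabla u,\nabla f\rangle=0$, the phase $\theta(t)=Nu(z(t))$ satisfies
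\[
\dot\theta=-N\langle\nabla u,\nabla h\rangle=-\alpha(t)\sin\theta+O(1/N),\qquad\alpha(t)=a\,\zeta(z(t))\,\|\nabla u(z(t))\|^2 .
\]
Here $\alpha$ is nonnegative and bounded independently of $N$, and $\int_0^{T'}\alpha\geq acT/2$ for large $N$. Without the error term, this equation multiplies $\tan(\theta/2)$ by $\exp(-\int\alpha)$. By Grönwall's lemma, the error term changes $\theta(T')$ by $O(1/N)$. We can thus fix $T$, depending only on $a$, $c$ and $\sigma$, so that for all large $N$ and all $z\in\Omega$,
\[
\dist\big(Nu(z),\pi+2\pi\Z\big)\geq\sigma\quad\Longrightarrow\quad z(\infty)\in O_N,
\]
where $O_N=\{p\in K\cap B:\dist(N\ell(p),2\pi\Z)<\sigma\}$.

The image of $\nu|_\Omega$ under $u$ and the image of $\Hd|_{K\cap B}$ under $\ell$ are finite absolutely continuous measures on $\R$, since $u$ and $\ell$ have nonzero gradient almost everywhere. By the Riemann--Lebesgue lemma, $Nu$ and $N\ell$ become equidistributed modulo $2\pi$. Therefore
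\[
\Hd(O_N)\to\frac\sigma\pi\,\Hd(K\cap B)<\eps,
\]
while the $\nu$-measure of the set of $z\in\Omega$ with $\dist(Nu(z),\pi+2\pi\Z)\geq\sigma$ tends to $(1-\sigma/\pi)\,\nu(\Omega)>1-2\eps$. So $g\in\mathcal U_\eps$ for large $N$.
\end{proof}

\end{document}
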